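# A RANDOMIZED MULTIPLE-CUT ANALYTIC CENTER METHOD FOR SPARSE SEMIDEFINITE PROGRAMS WITH FEW HESSIAN EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite programs with $n$ bounded variables and a matrix inequality of order $m$. Let $N=m+n$, and let nnz be the number of nonzero entries of the constraint matrices. We give a randomized method that follows the path of analytic centers with about $N^{1/4}$ Hessian estimates and factorizations, in place of the usual $N^{1/2}$. Centrality is restored by cheap iterations that use about $\sqrt N$ cuts each on average. In exact real arithmetic, the method finds $\epsilon$-optimal primal and dual solutions in an expected $O^*(N^{3/4}(\mathrm{nnz}+N^{\omega'}))$ operations. Another choice of step length gives $O^*(N^{(1+\omega+\omega')/2})$ when $\mathrm{nnz}\le N^{\omega-1}$. Here $\omega$ is the exponent of square matrix multiplication, $\omega'$ is that of an $N\times N$ by $N\times\sqrt N$ product, and $O^*$ hides $N^{o(1)}$ and logarithmic factors. With the recently announced values $\omega=9/4$ and $\omega'=2$, and for $m$ and $n$ of the same order, the exponent falls from $2.898$ to $2.75$ for $\mathrm{nnz}=N^2$. For the Max-Cut relaxation it falls from $2.75$ to $2.625$.

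**Key words.** analytic center, multiple cuts, sparse semidefinite programming, randomized algorithms

**AMS subject classifications.** 90C22, 90C51, 68Q25

## 1. Introduction.

Let $A_0,\dots,A_n$ be symmetric $m\times m$ matrices, let $c\in\mathbb R^n$, and put $S(x)=A_0+\sum_{i=1}^n x_iA_i$. We are interested in the dual pair

$$\min\{c^Tx+\nu \;:\; S(x)+\nu I\succeq0,\ \nu\ge0,\ \|x\|_\infty\le1\},\tag{P}$$

$$\max\Big\{-A_0\bullet Y-\sum_{i=1}^n|c_i-A_i\bullet Y| \;:\; Y\succeq0,\ \operatorname{Tr}Y\le1\Big\}.\tag{D}$$

After scaling, this pair covers semidefinite feasibility and optimization over a box with a strictly feasible point. It also covers standard-form programs with a trace bound (Corollary 5.4). Let $N=m+n$, and let nnz be the total number of nonzero entries of $A_1,\dots,A_n$, which are given as lists. The matrix $A_0$ may be dense.

Toh, Zhao, and Sun [18], extending work of Goffin and Vial [6], analyzed an analytic center method for semidefinite feasibility that makes a large change in each iteration by adding $p$ cuts. They recover the center in $O(p\ln p)$ Newton steps, each with its own Hessian. The long-step analysis of barrier methods has the same feature: a potential gap $\kappa$ is paid for with $O(\kappa)$ Hessians. Large changes therefore give no saving in these bounds. We show that, for an explicit matrix inequality, a long step can be paid for with a polylogarithmic number of Hessian estimates. The remaining work consists of evaluating batches of cuts.

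To describe the earlier bounds, suppose that $m$ and $n$ have the same order. Short-step methods [16] take about $\sqrt N$ Newton steps. With sparse assembly of the Hessian [5], they cost $O^*(\sqrt N(\mathrm{nnz}^2+N^\omega))$. For the Max-Cut relaxation this is $O^*(N^{\omega+1/2})$, and we know of no better high-accuracy bound. Cutting plane methods [13] cost $O^*(N(\mathrm{nnz}+N^\omega))$. Hessian maintenance [8, 9] gives $O^*(N^{7/2})$ for dense data.

Song and Zhang [17] recently reduced the dense bound to $O^*(N^{13/4})$. For sparse data with $n\le m$ they obtained

$$O^*\big(\min\{N^{151/52}+N^{87/52}\mathrm{nnz}^{8/13}+N^{21/26}\mathrm{nnz},\ \ N^{313/108}+N^{97/108}\mathrm{nnz}\}\big).$$

Their exponents use recently announced matrix multiplication results, including $\omega=9/4$ and $\omega'=2$; see [17, Fact 2.1].

Our bound is expressed through the quantities

$$W=\mathrm{nnz}+N^{\omega'},\qquad T=\min\{\sqrt N\,W,\ N\,\mathrm{nnz}+N^\omega\}.\tag{1.1}$$

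They are the costs of a batch of cuts and of a Hessian estimate, respectively. Theorem 5.3 shows that (P) and (D) can be solved to accuracy $\epsilon$ in an expected $O^*(\sqrt{NWT})$ operations. With $\omega=9/4$ and $\omega'=2$, this is polynomially smaller than all the bounds above whenever $\mathrm{nnz}\le N^{a}$ for a fixed $a<5/2$. Some resulting exponents of $N$ follow.

| nnz | Best bound above | This paper |
|---|---|---|
| at most $N^{9/8}$ (includes Max-Cut) | $11/4$ | $21/8$ |
| $N^2$ | $313/108\approx2.898$ | $11/4$ |
| $N^{9/4}$ | $159/52\approx3.058$ | $3$ |

Our proofs do not depend on the announced values. The published bounds $\omega<2.372$ and $\omega'<2.043$ [20] already give the exponents $2.708$ and $2.793$ in the first two rows.

The main new step is Theorem 3.2. We replace the barrier by a convex model whose condition number is $O(\kappa^2)$ in the metric of the current Hessian. A quarter step toward the minimizer of the model reduces the divergence from the center by a constant factor, provided that this divergence is at most $\kappa$. An accelerated method minimizes the model in about $\kappa$ iterations. The second ingredient is an unbiased compression of a matrix to rank $O(\sqrt n)$, which makes both these iterations and the Hessian estimates cheap.

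Several ideas come from earlier work. The bound on the divergence between two centers, in the first half of Lemma 5.1, is also used in [17], where iterations are grouped into epochs. Hessians or preconditioners are reused in [4, 21], and a first-order method is rescaled by a central path Hessian in [22]. Our inner iteration combines smoothing and acceleration [12, 15] with variance reduction [1, 10]. That about $\sqrt n$ two-sided products suffice for an $n$-dimensional family of matrices was shown, for a learning problem, in [2]. We also use the adaptive range finder of [7], truncated matrix means [14], and the repeated refinement of a crude spectral bound, as in [11].

As in [17], we count exact real arithmetic operations, comparisons, square roots, and standard Gaussian samples. We make no claim about bit complexity, and we claim no improvement for dense data or when $m$ and $n$ are far apart. Unlike [18], we need the matrices $A_i$ themselves, and we discard each batch of cuts after using it.

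Our notation is as follows. We write $A\bullet B=\operatorname{Tr}(A^TB)$, and $\|\cdot\|_F$ for the associated norm. The Euclidean and spectral norms are both denoted by $\|\cdot\|$. For $G\succ0$, let $\|h\|_G^2=h^TGh$. Scalar functions, such as $d_+=\max\{d,0\}$, act on a symmetric matrix through its eigenvalues. If $g$ is convex and $g'$ is $L$-Lipschitz, then $M\mapsto\operatorname{Tr}g(M)$ is convex, and its gradient $g'(M)$ is $L$-Lipschitz in the Frobenius norm [3]. A Gaussian vector or matrix has independent standard normal entries.

The symbol $O^*$ hides an arbitrarily small fixed power of $N$. It also hides powers of the logarithms of the data bounds and of the reciprocal accuracy and failure parameters. Products, inverses of positive definite matrices, and Cholesky factors of order $r$ cost $O^*(r^\omega)$. By splitting into blocks, a product whose three dimensions are, in any order, $O(N)$, $O(N)$, and $r$ costs

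$$O^*\big((1+r/\sqrt N)N^{\omega'}\big).\tag{1.2}$$

In particular, $2\le\omega'\le\omega\le\omega'+1/2$. Hence $T\ge N^\omega$ and $W\le T\le\sqrt N\,W$.

Section 2 states the method. Section 3 proves that minimizing the model restores centrality, and section 4 bounds the cost of doing so. Section 5 estimates the movement of the center and derives the complexity.

## 2. A long-step analytic center method.

We first treat the problem of minimizing $c^Tx$ subject to $S(x)\succeq0$. Problem (P) is put into this form in section 5. For $t>0$ and $S(x)\succ0$, define the *potential function*

$$f_t(x)=t\,c^Tx-\ln\det S(x).$$

Its Hessian $H(x)$ has entries $\operatorname{Tr}(A_iS(x)^{-1}A_jS(x)^{-1})$. Its minimizer $x(t)$ is the *analytic center* for the parameter $t$, and is characterized by

$$A_i\bullet S(x(t))^{-1}=t\,c_i,\qquad i=1,\dots,n.\tag{2.1}$$

DEFINITION 2.1. *For points with $S=S(x)\succ0$ and $S'=S(x')\succ0$, the divergence between $x$ and $x'$ is*

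$$E(x,x')=S^{-1}\bullet S'+S'^{-1}\bullet S-2m=(\nabla f_t(x)-\nabla f_t(x'))^T(x-x').$$

LEMMA 2.2. *Let $E=E(x,x')$, and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $S^{-1}S'$, or those of its inverse. Then $(\sum_j(\lambda_j-1)^2)^{1/2}\le E+\sqrt E$.*

*Proof.* Call the left-hand side $r$. Then $E=\sum_j(\lambda_j-1)^2/\lambda_j\ge r^2/(1+r)$, and solving for $r$ gives the claim. ∎

Up to and including Theorem 5.2 we assume the following.

A1. The matrices $A_1,\dots,A_n$ are linearly independent, and $x(t)$ exists for all $t>0$.

A2. We are given $t_0>0$ and $x_0$ with $S(x_0)\succ0$ and $E(x_0,x(t_0))\le1$.

A3. We are given $\vartheta\ge2$ and $G_0$ with $H(x_0)\preceq G_0\preceq\vartheta H(x_0)$.

Fix $\kappa\ge10$ and put $\mu=1/(24\kappa)$. Let $\chi$ be the Huber function, equal to $d^2/2$ for $|d|\le1$ and to $|d|-1/2$ otherwise. Define

$$\psi(d)=\chi(d)+\frac{3\kappa}2(-d-1)_+^2 .$$

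At the current point $x$, factor $S(x)^{-1}=RR^T$ with $R$ square, and let

$$D(h)=R^T\Big(\sum_ih_iA_i\Big)R,\qquad D^*(M)=(A_i\bullet RMR^T)_{i=1}^n .$$

Then $R^TS(x+h)R=I+D(h)$ and $\|D(h)\|_F=\|h\|_{H(x)}$. Given a matrix $G$ with

$$H(x)\preceq G\preceq3H(x),\tag{2.2}$$

our *model* of the potential function is

$$\Phi(h)=\nabla f_t(x)^Th+\operatorname{Tr}\psi(D(h))+\frac\mu2\|h\|_G^2,\qquad h\in\mathbb R^n.$$

Apart from the last term, this is the Newton model as long as $\|D(h)\|\le1$. It differs from the Newton model along directions where the slack more than doubles or becomes negative.

**A multiple-cut analytic center algorithm.**

Step 0. Choose $\kappa$ with $10\le\kappa\le10\min\{m,\sqrt N\}$, a tolerance $\eta\in(0,1]$, and a target $\bar t>t_0$. Set $x=x_0$, $t=t_0$, and $G=G_0$.

Step 1. Replace $t$ by $(1+\theta)t$, where $\theta=\sqrt{\kappa/(20m)}$.

Step 2. (Recentering) Repeat the following $\lceil16\ln(2\kappa/\eta)\rceil$ times.

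- 2.1. Refine $G$ so that (2.2) holds (Theorem 4.5).
- 2.2. Find $h$ with $\|h\|_G\le12\kappa$ and $\|\nabla\Phi(h)\|_{G^{-1}}^2\le\mu\eta/4$ (Theorem 4.3).
- 2.3. Replace $x$ by $x+h/4$ and $G$ by $4G$.

Step 3. If $t\ge\bar t$, stop. Otherwise return to Step 1.

## 3. Restoration of centrality.

In this section $x$ and $t$ are fixed, (2.2) holds, and

$$E:=E(x,x(t))\le\kappa.$$

Put $h_*=x(t)-x$ and $M=I+D(h_*)\succ0$. By (2.1),

$$\nabla f_t(x)=D^*(M^{-1}-I).\tag{3.1}$$

The matrices $M$ and $D(h)$ need not commute, but our estimates still reduce to scalar ones. Given $h$, let $u_1,\dots,u_m$ be orthonormal eigenvectors of $D(h)$, with eigenvalues $d_j$. Set

$$a_j=u_j^TM^{-1}u_j,\qquad b_j=u_j^TMu_j,\qquad e_j=a_j+b_j-2.\tag{3.2}$$

The Cauchy inequality gives $a_jb_j\ge1$, so $e_j\ge0$. Moreover, $\sum_je_j=E$.

LEMMA 3.1. *Let $a,b>0$ satisfy $ab\ge1$, and let $d\in\mathbb R$. Put $e=a+b-2$, $s=(-d-1)_+$, and*

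$$q(d)=1-(1+d)(1-\psi'(d)),\qquad \gamma(d)=e+da-\psi'(d)b+q(d).$$

*Then the following hold.*

(i) $\gamma(d)\ge-(1+s)e+3\kappa s^2$.

(ii) *If $s\le1$ and $\lambda=1+d/4$, then $\lambda a+b/\lambda-2\le\frac78e+\frac14\gamma(d)$.*

(iii) *If $e\le\kappa$, then $(a-1)d+\psi(d)\ge-3e$.*

*Proof.* The pair $(\psi'(d),q(d))$ equals $(d,d^2)$ for $|d|\le1$. It equals $(1,1)$ for $d>1$, and $(-1-3\kappa s,\ 1+2s+3\kappa s^2)$ for $d<-1$. We also have $a,b\le2+e$. Since $(a-b)^2\le(e+2)^2-4$, we have $|a-b|\le e+2\sqrt e$.

(i) For $|d|\le1$,

$$\gamma(d)=e+d(a-b)+d^2\ge d^2-2|d|\sqrt e\ge-e.$$

For $d>1$, we have $\gamma(d)-\gamma(1)=(d-1)a\ge0$. For $d<-1$,

$$\gamma(d)-\gamma(-1)=s(2-a)+3\kappa sb+3\kappa s^2\ge-se+3\kappa s^2 .$$

(ii) Let $e'=\lambda a+b/\lambda-2$. Then $4(e'-e)=da-db/\lambda$, so

$$4(e'-e)-(\gamma(d)-e)=b\,(\psi'(d)-d/\lambda)-q(d).\tag{3.3}$$

Put $v=\min\{d^2,1\}$, and note that $q(d)\ge v$. The quantity $\psi'(d)-d/\lambda$ equals $d^2/(4+d)$ for $|d|\le1$, and it is at most $1/5$ for $d>1$. For $-2\le d<-1$ it equals $(1+5s)/(3-s)-3\kappa s\le1/2$. In all cases it is at most $v/2$. Thus (3.3) is at most $v(b/2-1)\le e/2$, which is the claim.

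(iii) We have $e\ge a+1/a-2=(a-1)^2/a$. If $a\le2$, the left-hand side is at least $-(a-1)^2/2\ge-e$. If $a>2$, it is minimized at some $d=-1-s$ with $s\ge0$. There it equals

$$-(a-2)-\frac12-(a-2)s+\frac{3\kappa}2s^2\ \ge\ -(a-2)-\frac12-\frac{(a-2)^2}{6\kappa}.$$

In this case $a-2\le e\le\kappa$ and $e\ge1/2$, so the last expression is at least $-3e$. ∎

THEOREM 3.2. *Suppose that (2.2) holds, $E\le\kappa$, $0<\eta\le1$, and $\|\nabla\Phi(h)\|^2_{G^{-1}}\le\mu\eta/4$. Then $x^+=x+h/4$ satisfies $S(x^+)\succeq\frac12S(x)$ and*

$$E(x^+,x(t))\le\frac{15}{16}E+\frac\eta{32}.$$

*Proof.* Apply Lemma 3.1 to the numbers (3.2), and call the resulting quantities $\gamma_j$ and $s_j$. Expanding in the basis $u_j$ and using (3.1), we get

$$\begin{aligned}\sum_j\gamma_j&=\big(M^{-1}-I+\psi'(D(h))\big)\bullet\big(I+D(h)-M\big)\\&=\nabla\Phi(h)^T(h-h_*)+\mu h^TG(h_*-h)\\&\le\|\nabla\Phi(h)\|_{G^{-1}}\|h-h_*\|_G+\frac\mu2\big(\|h_*\|_G^2-\|h-h_*\|_G^2\big)\\&\le\frac\eta8+\frac\mu2\|h_*\|_G^2.\end{aligned}$$

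By Lemma 2.2, $\|h_*\|_G^2\le3(E+\sqrt E)^2\le12\kappa E$. Therefore

$$\sum_j\gamma_j\le\frac\eta8+\frac E4<\kappa.\tag{3.4}$$

Let $s=\max_js_j$. If $s>1$, Lemma 3.1(i) gives

$$\sum_j\gamma_j\ge3\kappa s^2-(1+s)\kappa\ge\kappa,$$

contradicting (3.4). Thus every $d_j\ge-2$, and $I+D(h)/4\succeq I/2$. This is the first assertion.

With $\lambda_j=1+d_j/4$, Lemma 3.1(ii) now yields

$$E(x^+,x(t))=\sum_j\Big(\lambda_ja_j+\frac{b_j}{\lambda_j}-2\Big)\le\frac78E+\frac14\sum_j\gamma_j.$$

The second assertion follows from (3.4). ∎

We next record the properties that make $\Phi$ easy to minimize. Let $\hat h$ be its minimizer, and write

$$\Delta(h)=\Phi(h)-\Phi(\hat h),\qquad C(h)=\chi'(D(h)).$$

The matrix $C(h)$ is $D(h)$ with its eigenvalues truncated to $[-1,1]$.

LEMMA 3.3. *In the norm $\|\cdot\|_G$, the function $\Phi$ is $\mu$-strongly convex and has a $4\kappa$-Lipschitz gradient. Also $\Delta(0)\le3\kappa$ and $\|\hat h\|_G\le12\kappa$, and for all $h,h'$,*

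$$\|C(h)-C(h')\|_F\le\|h-h'\|_G,\qquad\|C(h)-C(\hat h)\|_F^2\le2\Delta(h).\tag{3.5}$$

*Proof.* We have $\|D(h)\|_F\le\|h\|_G$, while $\psi'$ is $3\kappa$-Lipschitz and $\chi'$ is 1-Lipschitz. This proves the first sentence and the first inequality of (3.5).

By (3.1) and Lemma 3.1(iii), every $h$ satisfies

$$\Phi(h)\ge\sum_j\big((a_j-1)d_j+\psi(d_j)\big)\ge-3E.$$

Since $\Phi(0)=0$, we obtain $\Delta(0)\le3\kappa$. Strong convexity then gives $\|\hat h\|_G^2\le6\kappa/\mu=(12\kappa)^2$.

A convex function with a 1-Lipschitz gradient exceeds its linearization by at least half the squared difference of the gradients. Apply this to $\operatorname{Tr}\chi$ at $D(\hat h)$. The other terms of $\Phi$ are convex and $\nabla\Phi(\hat h)=0$, so the second inequality of (3.5) follows. ∎

## 4. Multiple cuts and the cost of recentering.

The vector $D^*(uu^T)$ is the normal of the valid linear cut $(Ru)^TS(\cdot)(Ru)\ge0$. By polarization, applying $D^*$ to a factored matrix of rank $r$ aggregates $O(r)$ such cuts. To do this, we multiply the factors by $R$, form their product, and make one pass over the data. The cost is $O(\mathrm{nnz})$ plus (1.2). Multiplying $D(h)$ by $r$ vectors has the same cost. For $r=O(\sqrt N)$, both operations cost $O^*(W)$.

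Our first lemma shows that $O(\sqrt n)$ cuts can stand in for a matrix of any rank. Let $p=\lceil20\sqrt n\rceil$, and let $U,V$ be independent Gaussian $m\times p$ matrices. Put $J_U=I-UU^T/p$ and $J_V=I-VV^T/p$, and define

$$\mathcal Q(X)=X-J_UXJ_V=\frac1pU(U^TX)+\frac1p(J_UXV)V^T.$$

For symmetric $X$, this matrix of rank at most $2p$ is obtained from $XU$ and $XV$. We write $H=H(x)$.

LEMMA 4.1. *For every fixed $X$, we have $\mathbb E\,\mathcal Q(X)=X$ and*

$$\mathbb E\,\|D^*(\mathcal Q(X)-X)\|_{H^{-1}}^2\le\frac{4n}{p^2}\|X\|_F^2\le\frac{\|X\|_F^2}{100}.$$

*Proof.* For a fixed matrix $K$, the variable $K\bullet J_U$ has mean zero and variance at most $2\|K\|_F^2/p$. The same holds for $J_V$, and the first claim follows by independence.

For a fixed $B$, we have $B\bullet(J_UXJ_V)=(X^TJ_UB)\bullet J_V$. Use the variance bound first for $V$, and then for each entry of $X^TJ_UB$. This gives

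$$\mathbb E\,(B\bullet(J_UXJ_V))^2\le\frac2p\,\mathbb E\|X^TJ_UB\|_F^2\le\frac4{p^2}\|X\|_F^2\|B\|_F^2 .$$

Finally, $\|D^*(K)\|_{H^{-1}}^2=\sum_i(B_i\bullet K)^2$ for any orthonormal basis $B_1,\dots,B_n$ of the range of $D$. ∎

The nonlinear part of $\nabla\Phi$ comes from the matrices $Z_\pm(h)=(\pm D(h)-I)_+$. Indeed,

$$C(h)=D(h)-Z_+(h)+Z_-(h),\qquad\nabla\Phi(h)=\nabla f_t(x)+\mu Gh+D^*\big(C(h)-3\kappa Z_-(h)\big).$$

Positive parts can be approximated without eigenvectors. For a symmetric $X$ and $b\ge\|X\|$, iterate $K\leftarrow(3K-K^3)/2$ from $K=X/b$. The scalar map is odd and preserves $[0,1]$. It multiplies numbers in $[0,1/2]$ by at least $11/8$, and on $[1/2,1]$ it multiplies the distance to 1 by at most $3/4$. Thus $(X+XK)/2$ is within $\zeta$ of $X_+$ in Frobenius norm after $O(\ln(2+bN/\zeta))$ steps.

LEMMA 4.2. *Let $\|h\|_G\le12\kappa$ and $0<\zeta<1$. Suppose that $r_0$ eigenvalues of $D(h)$ exceed $1/2$ in absolute value. Without knowing $r_0$, one can compute factored matrices $\tilde Z_\pm$ with $\mathbb E\|\tilde Z_\pm-Z_\pm(h)\|_F\le\zeta$. The factors have $O(r_0+1)$ columns in expectation, and the expected cost is $O^*(\mathrm{nnz}+(1+r_0/\sqrt N)N^{\omega'})$.*

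*Proof.* Write $D=D(h)$ and $\rho=12\kappa$, so that $\|D\|_F\le\rho$. Let $\sigma\in(0,1/m]$ be specified below. Let $k$ be the least positive even integer with $2m2^{-k}\le\sigma^3$, and put $B=D^k+2^{-k}I\succ0$. We use $B$ only through products with $D$.

For $r=4,8,16,\dots$, do the following. If $r\ge m$, set $F=I$ and stop. Otherwise draw a Gaussian $m\times r$ matrix $\Omega$. Compute an orthonormal basis $F$ of the range of $B\Omega$ by factoring its Gram matrix. Draw a fresh Gaussian vector $g$, and stop if $\|(I-P)Bg\|\le\sigma^2$, where $P=FF^T$. On stopping, return

$$Z'_\pm=F(\pm F^TDF-I)_+F^T,$$

with the inner positive parts computed to accuracy $\zeta/2$.

By [7, Theorem 10.5] with oversampling 2, the singular values $\sigma_j(B)$ satisfy

$$\mathbb E\|(I-P)B\|_F\le(r-1)^{1/2}\Big(\sum_{j>r-2}\sigma_j(B)^2\Big)^{1/2}.$$

For $r\ge r_0+2$ this is at most $2m2^{-k}\le\sigma^3$. By Markov's inequality, the procedure continues past the first such $r$ with probability at most $\sigma\le1/m$. Together with (1.2), this proves the claims about size and cost.

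If $\|(I-P)B\|>\sigma$, the test is passed with probability at most $\Pr(|g_1|\le\sigma)\le\sigma$. So the final $P$ satisfies $\|(I-P)B\|\le\sigma$, except with probability $\sigma\log_2m$. Assume that it does, and let $Z=Z_+(h)$. The matrix $B$ commutes with $Z$ and is at least $I$ on its range. Hence

$$\|(I-P)Z\|_F\le\sigma\|B^{-1}Z\|_F\le\sigma\rho,\qquad\|Z-PZP\|_F\le2\sigma\rho.$$

The matrix $Z$ minimizes $j(X)=\|X\|_F^2-2X\bullet(D-I)$ over $X\succeq0$. The matrix $Z'_+$ minimizes it under the further condition $X=PXP$. Therefore

$$\|Z_+'-Z\|_F^2\le j(Z_+')-j(Z)\le j(PZP)-j(Z)\le4\sigma\rho(\rho+\sqrt m).$$

The same argument applies to $-D$. In the exceptional event the error is at most $2\rho$. Thus it suffices to take $\sigma$ polynomially small in $\zeta/(m\rho)$. ∎

THEOREM 4.3. *Suppose that (2.2) holds and $E(x,x(t))\le\kappa\le10\sqrt N$. For $0<\delta<1$, Step 2.2 can be carried out with failure probability at most $\delta$ at an expected cost of $O^*(N^\omega+\kappa W)$.*

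*Proof.* Compute $R$, $\nabla f_t(x)$, and $G^{-1}$. Let $\mathcal B=\{h:\|h\|_G\le12\kappa\}$, which contains $\hat h$. Projection onto $\mathcal B$ in the norm $\|\cdot\|_G$ is a rescaling, and we denote it by $\Pi$. Put $\tau=1/(8\kappa)$ and $\ell=\lceil256\kappa\rceil$.

The computation runs in stages. A stage starts from $y_0=z_0\in\mathcal B$. For $k=0,\dots,\ell-1$ it draws a fresh $\mathcal Q$ and sets

$$\begin{aligned}w_k&=(1-\tau)y_k+\tau z_k,\\g_k&=\nabla f_t(x)+\mu Gw_k+D^*\big(C(y_0)+\mathcal Q(C(w_k)-C(y_0))-3\kappa Z_-(w_k)\big),\\z_{k+1}&=\Pi(z_k-G^{-1}g_k),\\y_{k+1}&=(1-\tau)y_k+\tau z_{k+1}.\end{aligned}$$

In evaluating $g_k$, all the matrices $Z_\pm$, including those inside $C$, are replaced by the approximations of Lemma 4.2. The stage returns the average of $y_1,\dots,y_\ell$, from which the next stage starts. The first stage starts from 0. All these points lie in $\mathcal B$.

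The computed vector has the form $g_k=\nabla\Phi(w_k)+\xi_k+\beta_k$. Here $\xi_k$ is the error that $\mathcal Q$ would cause with exact $Z_\pm$, and $\beta_k$ is the remainder. By Lemma 4.1, $\xi_k$ has mean zero given the past, and

$$\mathbb E\|\xi_k\|_{G^{-1}}^2\le\frac1{100}\mathbb E\|C(w_k)-C(y_0)\|_F^2,\qquad\mathbb E\|\beta_k\|_{G^{-1}}\le(6+3\kappa)\zeta\le4\kappa\zeta.\tag{4.1}$$

Write $\Delta_k=\Delta(y_k)$ and $r_k=\|z_{k+1}-z_k\|_G$. Note that $y_{k+1}-w_k=\tau(z_{k+1}-z_k)$. Smoothness, followed by convexity at $y_k$ and at $\hat h$, gives

$$\Delta_{k+1}\le(1-\tau)\Delta_k+\tau\nabla\Phi(w_k)^T(z_{k+1}-\hat h)+\frac\tau4r_k^2 .$$

The optimality condition for the projection gives

$$g_k^T(z_{k+1}-\hat h)\le\frac12\big(\|z_k-\hat h\|_G^2-\|z_{k+1}-\hat h\|_G^2-r_k^2\big).$$

Also $-\xi_k^T(z_{k+1}-z_k)\le2\|\xi_k\|_{G^{-1}}^2+r_k^2/8$ and $\|z_{k+1}-\hat h\|_G\le24\kappa$. Define

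$$\Psi_k=(\tau^{-1}-1)\Delta_k+\tfrac12\|z_k-\hat h\|_G^2.$$

Combining the preceding inequalities, we obtain

$$\mathbb E(\Psi_{k+1}+\Delta_{k+1})\le\mathbb E\Big(\Psi_k+2\|\xi_k\|_{G^{-1}}^2-\frac{r_k^2}8\Big)+96\kappa^2\zeta .$$

Passing through $y_{k+1}$ and $\hat h$ in (3.5) shows that

$$\|C(w_k)-C(y_0)\|_F^2\le3(\tau^2r_k^2+2\Delta_{k+1}+2\Delta_0).$$

With (4.1), it follows that

$$\mathbb E\Big(\Psi_{k+1}+\frac78\Delta_{k+1}\Big)\le\mathbb E\Big(\Psi_k+\frac18\Delta_0\Big)+96\kappa^2\zeta.$$

Strong convexity gives $\Psi_0\le(\tau^{-1}+\mu^{-1})\Delta_0=32\kappa\Delta_0$. Summing over $k$, we conclude that

$$\frac1\ell\sum_{k=1}^\ell\mathbb E\Delta_k\le\frac12\mathbb E\Delta_0+110\kappa^2\zeta.\tag{4.2}$$

By convexity, the output $h$ of stage $j$ satisfies $\mathbb E\Delta(h)\le3\kappa2^{-j}+220\kappa^2\zeta$. Choose $\zeta$ polynomially small and $j=O(\ln(\kappa/(\eta\delta)))$ so that this bound is at most $\delta\mu\eta/(32\kappa)$. Since $\|\nabla\Phi(h)\|_{G^{-1}}^2\le8\kappa\Delta(h)$, Markov's inequality gives the required accuracy with probability at least $1-\delta$.

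It remains to count operations. At $w_k$, the number $r_0$ in Lemma 4.2 is at most $4\|C(w_k)\|_F^2$. We have $C(0)=0$ and $\|w_k-y_k\|_G\le3$, so (3.5) gives

$$\|C(w_k)\|_F\le3+\sqrt{2\Delta_k}+\sqrt{6\kappa}.$$

By (4.2), the expected average of $r_0$ over a stage is $O(\kappa)=O(\sqrt N)$. The vector $D^*(C(y_0))$ is computed once per stage, at cost $O^*(N^\omega+\mathrm{nnz})$. Everything else has an expected average cost of $O^*(W)$ per iteration. ∎

We turn to Step 2.1. Let $u_j$ and $v_k$ be the columns of $U$ and $V$. Let $u'_{jk}$ and $v'_{jk}$, for $1\le j,k\le p$, be further independent Gaussian vectors. Write $[u,v]=aa^T$ with $a=D^*(uv^T)$, and define

$$\tilde H=\frac1{p^2}\sum_{j,k=1}^p\big([u_j,v'_{jk}]+[u'_{jk},v_k]-[u_j,v_k]\big).$$

Every term contains one of the $2p$ vectors $u_j,v_k$, so $O(\sqrt n)$ passes over the data suffice. The negative terms cancel most of the variance that this sharing creates.

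LEMMA 4.4. *The matrix $\tilde H$ can be computed in $O^*(T)$ operations. It satisfies $\mathbb E\tilde H=H$ and $\mathbb E(H^{-1/2}\tilde HH^{-1/2}-I)^2\preceq I/4$.*

*Proof.* Multiplying all $O(n)$ Gaussian vectors by $R$ costs $O^*(N^\omega)$. Each vector $a$ can then be found in $O(\mathrm{nnz}+n)$ operations, for a total of $O(N\,\mathrm{nnz}+N^2)$.

Alternatively, for each shared vector $u$, form the matrix with rows $(A_iRu)^T$. Multiply it by the $O(p)$ transformed partners of $u$. This yields all the vectors $a$ in $O^*(\sqrt NW)$ operations. Summing their outer products costs $O^*(N^\omega)$, and the cost bound follows.

For the moments, change coordinates in $\mathbb R^n$ so that $H=I$. The matrices $B_i=R^TA_iR$ are then orthonormal. Expanding $\mathcal Q$ shows that $\bar H=\mathbb E(\tilde H\mid U,V)$ has entries $B_i\bullet\mathcal Q(B_l)$. By Lemma 4.1, $\mathbb E\bar H=I$, and $\mathbb E\|(\bar H-I)h\|^2\le4n/p^2$ for every unit vector $h$.

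If $\|B\|_F=1$ and $u,v$ are independent Gaussian vectors, then $\mathbb E(u^TBv)^4=3\,\mathbb E\|Bv\|^4\le9$. The Cauchy inequality therefore gives

$$\mathbb E\|[u,v]h\|^2=\sum_i\mathbb E\,(u^TB_iv)^2(u^TD(h)v)^2\le9n.$$

Given $U$ and $V$, the matrix $p^2(\tilde H-\bar H)$ is a sum of $2p^2$ independent centered terms of this kind. Hence

$$\mathbb E\|(\tilde H-I)h\|^2\le\frac{18n+4n}{p^2}\le\frac14.\qquad∎$$

THEOREM 4.5. *Suppose that $H\preceq G\preceq\vartheta H$ for a known $\vartheta\ge2$, and let $0<\delta<1$. From $O(\ln\vartheta\,\ln(n\vartheta/\delta))$ independent copies of $\tilde H$, one can compute a matrix that satisfies (2.2) with probability at least $1-\delta$. The cost is $O^*(T)$.*

*Proof.* Factor $G=FF^T$, and put $K=F^{-1}HF^{-T}\preceq I$ and $\tilde K=F^{-1}\tilde HF^{-T}$. Since $\|F^{-1}H^{1/2}\|\le1$, Lemma 4.4 gives $\mathbb E\tilde K=K$ and

$$\mathbb E\tilde K^2=K^2+\mathbb E(\tilde K-K)^2\preceq\tfrac54I.$$

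Let $\pi$ truncate real numbers to $[-2,2]$. From $|d-\pi(d)|\le d^2/8$ we get $\|\mathbb E\pi(\tilde K)-K\|\le5/32$.

The matrix Hoeffding inequality [19, Theorem 1.3] applies to independent centered symmetric $n\times n$ matrices of norm at most 4. It says that the average of $k$ such matrices has norm at least $s$ with probability at most $2n\exp(-ks^2/128)$. Take $s=1/16$ and $k=O(\ln(n\vartheta/\delta))$. Let $\hat K$ be the average of $k$ copies of $\pi(\tilde K)$, each computed through positive parts to accuracy $1/32$. Then $\|\hat K-K\|\le1/4$, except with probability $\delta/\vartheta$.

In that event, $G^+=F(\hat K+I/4)F^T$ satisfies

$$H\preceq G^+\preceq H+\tfrac12G.$$

After $j=\lceil\log_2\vartheta\rceil$ repetitions, we have a matrix between $H$ and $2H+2^{-j}\vartheta H\preceq3H$. ∎

## 5. Movement of the center and complexity.

We first check that Step 1 leaves the iterate within the range of Theorem 3.2.

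LEMMA 5.1. *Let $10\le\kappa\le10m$, $\theta=\sqrt{\kappa/(20m)}$, and $t'=(1+\theta)t$. If $E(x,x(t))\le1$, then $E(x,x(t'))\le\kappa$.*

*Proof.* Let $S=S(x(t))$ and $S'=S(x(t'))$, and let $\lambda_j$ be the eigenvalues of $S^{-1}S'$. Put $\varphi(u)=2\cosh u-2$ and $a=\frac12\ln(1+\theta)$. Then $\varphi(a)\le\theta^2/3\le1$.

By (2.1), $(S^{-1}/t-S'^{-1}/t')\bullet(S-S')=0$. This equation can be rewritten as

$$\sum_j\varphi(a+\ln\lambda_j)=m\varphi(a).$$

We also have

$$\varphi(u-a)\le\varphi(u-a)+\varphi(u+a)=(2+\varphi(a))\varphi(u)+2\varphi(a).$$

Consequently,

$$E(x(t),x(t'))=\sum_j\varphi(\ln\lambda_j)\le5m\varphi(a)\le2m\theta^2=\kappa/10.$$

Now let $P=S^{-1/2}S(x)S^{-1/2}$ and $P'=S^{-1/2}S'S^{-1/2}$. Direct expansion gives

$$E(x,x(t'))=E(x,x(t))+E(x(t),x(t'))+(P-I)\bullet(P'^{-1}-I)+(P'-I)\bullet(P^{-1}-I).$$

By Lemma 2.2, each of the last two terms is at most $2\cdot\kappa/5$. The sum is at most $1+9\kappa/10\le\kappa$. ∎

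THEOREM 5.2. *Under Assumptions A1–A3, the algorithm uses $O^*(\sqrt{m/\kappa})$ Hessian estimates and $O^*(\sqrt{m\kappa})$ inner iterations. With probability at least $1/2$, it returns $t\ge\bar t$ and $x$ with $S(x)\succ0$ and $E(x,x(t))\le\eta$ within*

$$O^*\big(\sqrt{m/\kappa}\,(T+\kappa W)\big)$$

*operations. Here $O^*$ also hides powers of $\ln\vartheta$ and $\ln(2\bar t/t_0)$.*

*Proof.* Step 1 is executed $O(\sqrt{m/\kappa}\,\ln(2\bar t/t_0))$ times. Suppose that no randomized call has failed. Lemma 5.1 gives $E(x,x(t))\le\kappa$ on entry to Step 2. By Theorem 3.2 this inequality persists. After $j$ repetitions the divergence is at most $(15/16)^j\kappa+\eta/2$, so it is at most $\eta$ on exit.

In Step 2.3 we have $\frac12S(x)\preceq S(x^+)\preceq(1+3\kappa)S(x)$. Thus

$$H(x^+)\preceq4G\preceq12(1+3\kappa)^2H(x^+),$$

and Theorem 4.5 applies at the next point.

Choose $\delta$ so that all calls succeed with probability at least $3/4$. By Theorems 4.3 and 4.5, the expected work up to and including the first failed call satisfies the stated bound. Cutting off the run at four times this bound loses probability at most $1/4$. ∎

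THEOREM 5.3. *Suppose that the entries of $A_0,\dots,A_n$ and $c$ have absolute value at most $\Lambda$, where $\Lambda\ge1$, and let $0<\epsilon\le1$. There is a randomized algorithm that returns feasible solutions of* (P) *and* (D) *whose objective values differ by at most $\epsilon$. Its expected number of real arithmetic operations is*

$$O^*(\sqrt{NWT})=O^*\Big(\min\Big\{N^{3/4}W,\ \big(NW(N\,\mathrm{nnz}+N^\omega)\big)^{1/2}\Big\}\Big),$$

*where $W=\mathrm{nnz}+N^{\omega'}$. The dependence on $\Lambda/\epsilon$ is polylogarithmic.*

*Proof.* Use the variable $\hat x=(x,\nu)$, the objective $c^Tx+\nu$, and the block diagonal matrix

$$\hat S(\hat x)=\operatorname{diag}\big(S(x)+\nu I,\ \nu,\ 1+x_1,\ 1-x_1,\dots,1+x_n,\ 1-x_n\big).$$

Its order is $\hat m=m+2n+1$. This enlargement changes $N$, $W$, and $T$ by constant factors. The scalar blocks make the coefficient matrices linearly independent. Every $f_t$ has compact level sets, so A1 holds.

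Start from $\hat x_0=(0,\nu_0)$, where

$$\nu_0=12N^3\Lambda,\qquad t_0=\operatorname{Tr}(A_0+\nu_0I)^{-1}+1/\nu_0\in[1/\nu_0,\ 3m/\nu_0].$$

At this point $\partial f_{t_0}/\partial\nu=0$ and $|\partial f_{t_0}/\partial x_i|\le2m\Lambda t_0$. The gradient with respect to $x$ therefore has norm at most $1/2$. The scalar blocks give

$$H(\hat x_0)\succeq\operatorname{diag}(2I,\nu_0^{-2}),$$

so $\|\nabla f_{t_0}(\hat x_0)\|_{H(\hat x_0)^{-1}}\le1/2$. By Definition 2.1 and Lemma 2.2, the initial divergence satisfies $E\le\frac12(E+\sqrt E)$. Thus $E\le1$, which is A2.

Since $\hat S(\hat x_0)\succeq I$, the trace of $H(\hat x_0)$ is at most the sum of the squared Frobenius norms of the coefficient matrices. Let $G_0$ be this sum times $I$. Then A3 holds with $\vartheta$ polynomial in $N\Lambda$.

Apply Theorem 5.2 with

$$\kappa=10T/W,\qquad\bar t=2\hat m/\epsilon,\qquad\sqrt\eta=\epsilon/(20N^2\Lambda).$$

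The cost is $O^*(\sqrt{NWT})$. Suppose that the run succeeds and returns $\hat x$ and $t$.

Let $Y_*$ be the leading block of $\hat S(\hat x(t))^{-1}/t$. Let $\alpha_i^\pm>0$ be the entries of this matrix that correspond to $1\pm x_i$. By (2.1), $\operatorname{Tr}Y_*<1$ and $c_i-A_i\bullet Y_*=\alpha_i^+-\alpha_i^-$. Moreover, the objective value of $\hat x(t)$ equals

$$\hat m/t-A_0\bullet Y_*-\sum_i(\alpha_i^++\alpha_i^-).$$

Hence the values of $\hat x(t)$ in (P) and of $Y_*$ in (D) differ by at most $\epsilon/2$.

By (2.1) and Lemma 2.2, the objective values of $\hat x$ and $\hat x(t)$ differ by at most $2\sqrt{\hat m\eta}/t\le\epsilon/20$. Let $Y$ be the leading block of $\hat S(\hat x)^{-1}/(t(1+2\sqrt\eta))$. Lemma 2.2 gives

$$(1-4\sqrt\eta)Y_*\preceq Y\preceq Y_*.$$

So $Y$ is feasible for (D), and its value is within $4\sqrt\eta\,(n+1)m\Lambda\le\epsilon/5$ of that of $Y_*$. The pair $(\hat x,Y)$ has gap at most $\epsilon$.

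Strict feasibility and the gap can be checked in $O^*(N^\omega+\mathrm{nnz})$ operations. We repeat the run until this check succeeds, counting a breakdown of any factorization as a failed run. The expected number of runs is at most two. ∎

The choice $\kappa=10\sqrt N$ is also admissible in this proof. It gives the bound $O^*(N^{3/4}W)$ with $O^*(N^{1/4})$ Hessian estimates.

COROLLARY 5.4. *Let $0<\epsilon\le1$. The following tasks can be performed within the expected bound of Theorem 5.3.*

(i) *Suppose that $S(x_f)\succeq\rho I$ for a known $\rho\in(0,1]$ and an unknown $x_f\in[-1,1]^n$. Find $x\in[-1,1]^n$ with $S(x)\succeq0$ that minimizes $c^Tx$ over such points to within $\epsilon$. The bound now includes a power of $\ln(2/\rho)$.*

(ii) *Suppose that $\min\{A_0\bullet Y:A_i\bullet Y=c_i,\ Y\succeq0\}$ has value $v$ and an optimal solution of trace at most 1. Find $Y\succeq0$ with $A_0\bullet Y\le v+\epsilon$ and $\sum_i|c_i-A_i\bullet Y|\le\epsilon$.*

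*Proof.* (i) Let $v$ be the optimal value, and put $\sigma=1+2\|c\|_1$ and $\lambda=\epsilon/(2\sigma)$. Move an optimal point a fraction $\lambda$ of the way to $x_f$. The resulting point has $S\succeq\lambda\rho I$ and value at most $v+\epsilon/2$.

Apply Theorem 5.3, with accuracy $\epsilon/2$, to the matrix $\sigma(S(x)/(\lambda\rho)-I)$. The output satisfies $c^Tx+\nu\le v+\epsilon$. Hence $\nu\le\sigma$, and therefore $S(x)\succeq0$.

(ii) Multiply $c$ and $A_1,\dots,A_n$ by $K=(1+2\|A_0\|_F)/\epsilon$. The dual output then satisfies

$$A_0\bullet Y+K\sum_i|c_i-A_i\bullet Y|\le v+\epsilon.$$

Both claims follow, because $|v|$ and $|A_0\bullet Y|$ are at most $\|A_0\|_F$. ∎

Taking $c=0$ in (i) gives semidefinite feasibility. In the Max-Cut relaxation of any graph on $m$ vertices, the constraints fix the diagonal of $Y$, so $\mathrm{nnz}=n=m$ and the trace is known. After scaling, part (ii) solves it in an expected $O^*(m^{(1+\omega+\omega')/2})$ operations. For $\omega=9/4$ and $\omega'=2$, this is $O^*(m^{21/8})$.
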